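# Fractional Order Optimal Control Problems with Free Prehistory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $M\dot x+N\,{}^C_aD^\alpha_t x=f(t,x,u)$, with $0<\alpha<1$, $N\ne0$ and $f$ Lipschitz, when it is imposed only after a time $A>a$ and the past on $[a,A]$ is free. We show that a past of size $R$ acts as an additional input of bandwidth $(2/\pi)\log R$ in an explicit time variable. Two sharp laws follow. First, the worst-case error in following a Lipschitz path by choice of the past alone is asymptotic to an explicit constant times $1/\log R$. Second, for a compact control set, a running cost with a nondegenerate Lipschitz minimizer, and coercive terminal data, the optimal value exceeds the value without dynamics by $(C+o(1))/\log^2R$. The terminal time may be free or fixed. We identify $C$ and the limiting shape of nearly optimal trajectories. Neither constant depends on $\alpha$, $M$, $N$ or $f$.

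## 1. Introduction

For $\mu>0$ and $\alpha\in(0,1)$, the left Riemann–Liouville integral, the left Caputo derivative and the right Riemann–Liouville derivative are

$$
{}_aI_t^\mu x(t)=\frac1{\Gamma(\mu)}\int_a^t(t-\tau)^{\mu-1}x(\tau)\,d\tau,\qquad {}^C_aD_t^\alpha x={}_aI_t^{1-\alpha}\dot x,
$$

$$
{}_tD_b^\alpha x(t)=-\frac1{\Gamma(1-\alpha)}\frac d{dt}\int_t^b(\tau-t)^{-\alpha}x(\tau)\,d\tau .
$$

If $a<A<t$ and $h$ is the restriction of $\dot x$ to $[a,A]$, then

$$
{}^C_aD_t^\alpha x={}^C_AD_t^\alpha x+\Psi h,\qquad \Psi h(t)=\frac1{\Gamma(1-\alpha)}\int_a^A(t-\tau)^{-\alpha}h(\tau)\,d\tau. \tag{1}
$$

We call $h\in L^1(a,A;\mathbb R^d)$ the *history*. The theory of initialized fractional systems usually treats the past as given [11, 12]. Variational problems in which the cost starts later than the memory were considered in [2]. Pooseh, Almeida and Torres [13, Section 3] posed the control version:

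$$
\text{minimize}\quad J=\int_A^TL(t,x(t),u(t))\,dt+\phi(T,x(T)) \tag{2}
$$

subject to

$$
M\dot x(t)+N\,{}^C_aD_t^\alpha x(t)=f(t,x(t),u(t))\quad(A<t\le T),\qquad x(A)=x_A. \tag{3}
$$

Here $M,N$ are real, and both the terminal time $T$ and the history are free. They derived necessary optimality conditions. We determine what the free history can achieve and how large it must be. We always assume $N\neq0$.

The relevant qualitative phenomenon is known. Dipierro, Savin and Valdinoci [5] proved that fractional harmonic functions are locally dense among smooth functions. Bucur [3] proved the analogue for Caputo-stationary functions, and [4] treats many other linear equations. For the fractional Laplacian with exterior data supported away from the domain, Rüland and Salo showed that accuracy $\varepsilon$ can be reached with data of size $\exp(C\varepsilon^{-\mu})$ for some $\mu$ [16], and that an exponential cost is unavoidable [15]. Related one-dimensional estimates appear in [6, 14]. To our knowledge, the exact asymptotics of this cost were not known for the Caputo derivative, even when $M=0$ and $f=0$.

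To measure histories, fix any norm on a space of histories containing $C^\infty[a,A]$ such that, for some $k$,

$$
C^{-1}\max_{a\le\tau\le A}\Big|\int_\tau^Ah\Big|\le\|h\|\le C\|h\|_{C^k[a,A]} .
$$

The maximum on the left is $\max_{[a,A]}|x-x_A|$. Our results are the same for all such norms.

Theorem 4.1 gives the exact cost of approximation for every Lipschitz right-hand side $f(t,x)$. For instance, let $a=-1$, $A=0$ and $T=1$. Then the least $R$ such that histories with $\|h\|\le R$ suffice to follow every 1-Lipschitz path from $x_A$ within $\varepsilon$ is

$$
\exp\big((\pi^2/4+o(1))/\varepsilon\big).
$$

Theorem 5.2 gives the asymptotics of the value $V(R)$ of (2)–(3) under the constraint $\|h\|\le R$. It requires a compact control set and hypotheses (F), (L) and (T) below. The limit of $V(R)$ is the value $V_\infty$ obtained by deleting (3). Suppose that the state enters $L$ through a separate term $|x-\bar x(t)|^2$, and that the problem without dynamics has a unique optimal endpoint $(T,y)$. Then

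$$
V(R)=V_\infty+\Big(\pi^2\,\frac{(T-A)(T-a)}{A-a}\,|y-\bar x(T)|^2+o(1)\Big)\frac1{\log^2R}.
$$

Both laws come from comparing the effect of histories with band-limited functions. The change of time that we use is suggested by the spectral theory of the Hilbert transform on adjacent intervals [8]. The rescaling argument of Section 5 is modelled on the study of Christoffel functions through entire functions [10].

Let $\mathcal B_\Lambda$ be the space of even entire functions of exponential type at most $\Lambda$ that are bounded and $\mathbb R^d$-valued on the real line. They satisfy $|g(s)|\le\|g\|_\infty e^{\Lambda|\operatorname{Im}s|}$. We need the following classical result.

**Theorem 1.1** (Krein [9]; cf. [1]). *If $\varphi:\mathbb R\to\mathbb R^d$ is even, bounded and Lipschitz, there is $g\in\mathcal B_\Lambda$ with $\|\varphi-g\|_\infty\le\frac{\pi}{2\Lambda}\|\varphi'\|_\infty$.*

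In the classical construction, $\varphi-g$ is the convolution of $\varphi'$ with a scalar kernel of $L^1$ norm $\pi/(2\Lambda)$. The bound therefore holds for vector functions too.

Section 2 shows that the multiplier of [13] vanishes and bounds the bandwidth that a history can produce. Section 3 shows that this bandwidth is attained. The two laws are proved in Sections 4 and 5, and Section 6 contains examples.

## 2. Necessary conditions

### 2.1. The multiplier vanishes

Among the optimality conditions of [13, Theorem 3.1] is

$$
{}_tD_T^\alpha\lambda(t)-{}_tD_A^\alpha\lambda(t)=0,\qquad a<t<A. \tag{4}
$$

**Proposition 2.1.** *If an integrable function $\lambda$ satisfies (4), then $\lambda=0$ almost everywhere on $[A,T]$.*

*Proof.* The left side of (4) is a nonzero multiple of $\int_A^T(\tau-t)^{-1-\alpha}\lambda(\tau)\,d\tau$. This function is analytic for $t<A$, so it vanishes on $(-\infty,A)$. Its expansion at $-\infty$ shows that all moments of $\lambda$ on $[A,T]$ are zero. ∎

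With $\lambda=0$, the adjoint and stationarity equations of [13] reduce to $\partial L/\partial x=\partial L/\partial u=0$. They do not involve the dynamics. This is why we study the problem under a bound on the history.

### 2.2. The response to a history

Controls are measurable functions with values in a compact set $U\subset\mathbb R^n$. We assume throughout:

**(F)** The function $f:[A,\infty)\times\mathbb R^d\times U\to\mathbb R^d$ is locally Lipschitz. It is globally Lipschitz in $x$, uniformly for $u\in U$ and bounded $t$.

Write $I^\mu={}_AI_t^\mu$. By (1), the integrated form of (3) is

$$
x=x_A+\mathcal Ph+\mathcal K(x,u), \tag{5}
$$

where

$$
\begin{array}{llll}
M=0:&\mathcal Ph=-I^\alpha\Psi h,&\mathcal K(x,u)=\frac1NI^\alpha f(\cdot,x,u),&\beta=\alpha;\\[4pt]
M\ne0:&\mathcal Ph=-\frac NMI^1\Psi h,&\mathcal K(x,u)=\frac1MI^1f(\cdot,x,u)-\frac NMI^{1-\alpha}(x-x_A),&\beta=1-\alpha .
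\end{array}
$$

Thus $\mathcal K$ is a sum of terms $I^\mu\varphi$ with $\mu\in\{\beta,1\}$. A solution of (3) means a continuous solution of (5). It exists, is unique, and depends continuously on $\mathcal Ph$, by the usual contraction argument. We use the weakly singular Gronwall inequality [7, Lemma 7.1.1] in the form

$$
0\le v\le p+CI^\beta v\quad\Longrightarrow\quad v\le p+C'I^\beta p. \tag{6}
$$

For $M=0$, a change of variable gives

$$
\mathcal Ph(t)=-\frac{\sin\pi\alpha}{\pi}\int_a^Ah(\tau)\int_0^{(t-A)/(t-\tau)}v^{\alpha-1}(1-v)^{-\alpha}\,dv\,d\tau .
$$

In both cases, therefore, $\mathcal Ph$ is continuous, $\mathcal Ph(A)=0$, and

$$
(\mathcal Ph)'(t)=c_0(t-A)^{-\theta}\int_a^A(A-\tau)^\theta(t-\tau)^{-\nu}h(\tau)\,d\tau
$$

with a constant $c_0\neq0$. Here $(\theta,\nu)=(1-\alpha,1)$ if $M=0$, and $(\theta,\nu)=(0,\alpha)$ otherwise. Note that $0\le\theta<\nu\le1$. Put

$$
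\omega=1-\theta-\nu,\qquad \zeta=\frac{t-A}{t-a},\qquad \eta=\frac{A-\tau}{\tau-a}.
$$

Since $t-\tau=(t-a)(\zeta+\eta)/(1+\eta)$, we obtain

$$
(\mathcal Ph)'(t)=(t-a)^{\omega-1}\zeta^{-\theta}\int_0^\infty\frac{H(\eta)\,d\eta}{(\zeta+\eta)^\nu},\qquad H(\eta)=c_0(A-a)^{1+\theta}\eta^\theta(1+\eta)^{\nu-\theta-2}h(\tau). \tag{7}
$$

Given $T>A$, define a new time $s\in\mathbb R$ by

$$
\zeta=\frac{\zeta_T}{\cosh^2s},\qquad \zeta_T=\frac{T-A}{T-a}. \tag{8}
$$

The function $t(s)$ is smooth and even. It decreases from $T$ to $A$ on $[0,\infty)$, and $t(s)-A$ is comparable to $e^{-2|s|}$. We regard functions on $[A,T]$ as even functions of $s$ without changing notation. Differentiation gives

$$
\rho(s):=|t'(s)|=\frac{2(t-A)(t-a)}{A-a}\tanh|s|=2(t-A)\sqrt{\frac{(t-a)(T-t)}{(A-a)(T-A)}}. \tag{9}
$$

In particular,

$$
\rho(s)\sim2\kappa(T)|s|\quad(s\to0),\qquad \kappa(T):=\frac{(T-A)(T-a)}{A-a}. \tag{10}
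$$

Below, $C$ and $c$ denote positive constants independent of $R$ and $\Lambda$. They can be chosen uniformly for $T$ in compact subsets of $(A,\infty)$.

**Lemma 2.2.** *Let $\mu\in\{\beta,1\}$. If $\varphi$ is bounded, then $I^\mu\varphi$, as a function of $s$, belongs to $C^{0,\beta}(\mathbb R)$ and is $O(e^{-2\beta|s|})$. If $\varphi$ is Lipschitz in $t$, then $I^\mu\varphi\in C^{1,\beta}(\mathbb R)$ and its derivative is $O(e^{-2\beta|s|})$. All bounds are proportional to the corresponding norm of $\varphi$.*

*Proof.* The operator $I^\mu$ maps $L^\infty$ into $C^{0,\beta}[A,T]$, and $|I^\mu\varphi|\le C(t-A)^\mu\|\varphi\|_\infty$. This proves the first claim. For the second, use

$$
\frac d{ds}I^\mu\varphi=t'(s)\Big[\frac{\varphi(A)(t-A)^{\mu-1}}{\Gamma(\mu)}+I^\mu\dot\varphi\Big].
$$

By (9), $t'(s)(t-A)^{\mu-1}$ is $O(e^{-2\mu|s|})$ and has a bounded derivative. ∎

### 2.3. The bandwidth of the response

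Fix $s_0\in(0,\pi/4)$ with $\zeta_T<\cos^2s_0$.

**Theorem 2.3.** *Let $\Lambda=\frac2\pi\log R\ge1$, $\|h\|\le R$ and $F(s)=\mathcal Ph(t(s))$. Suppose that $|F(s)|\le m\cosh^2s$ on $\mathbb R$, where $m\ge1$. Then $F$ extends analytically to $|\operatorname{Im}s|\le s_0$. There, for every $\varepsilon>0$,*

$$
|F'(s)|\le C_\varepsilon\,m\,\Lambda\cosh^2(\operatorname{Re}s)\,e^{(1+\varepsilon)\Lambda|\operatorname{Im}s|}. \tag{11}
$$

*Proof.* By (7) and (8), $F'(s)=(t(s)-a)^{\omega+1}Q(s)$, where

$$
Q(s)=c_1\tanh s\;\zeta^{1-\theta}\int_a^A\gamma(\eta)h(\tau)\,d\tau,\qquad \gamma(\eta)=\frac{\eta^\theta(1+\eta)^{\nu-\theta}}{(\zeta+\eta)^\nu},
$$

and $c_1$ is a constant.

Let $|\operatorname{Im}s|\le\pi/2-\delta$. Then $\tanh s$ and $\zeta$ are bounded and $|\arg\zeta|\le\pi-2\delta$. Hence $Q$ is analytic in this strip, and $|\zeta+\eta|\ge c_\delta(|\zeta|+\eta)$. We have $\gamma(\infty)=1$ and

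$$
\frac{\gamma'}{\gamma}=\frac{\theta}{\eta(1+\eta)}+\frac{\nu(\zeta-1)}{(1+\eta)(\zeta+\eta)} .
$$

Since $\theta<\nu$, it follows that

$$
\int_0^\infty|\gamma'|\,d\eta\le C_\delta+C_\delta\int_0^\infty\Big(\frac{\theta\eta^{\theta-1}}{(|\zeta|+\eta)^\nu}+\frac{\eta^\theta}{(|\zeta|+\eta)^{\nu+1}}\Big)d\eta\le C_\delta|\zeta|^{\theta-\nu}.
$$

An integration by parts, using $|\int_\tau^Ah|\le CR$, now gives

$$
|Q(s)|\le C_\delta R|\zeta|^{1-\nu}\le C_\delta R\qquad(|\operatorname{Im}s|\le\pi/2-\delta). \tag{12}
$$

On $|\operatorname{Im}s|\le s_0$ we have $|\zeta|\le\zeta_T/\cos^2s_0<1$. So the powers of $t-a=(A-a)/(1-\zeta)$ are analytic there and bounded above and below. Hence $F$ extends to this strip with $|F'|\le CR$.

The three lines theorem gives $|F(s)/\cosh^2s|\le CmR^{|\operatorname{Im}s|/s_0}$. Cauchy's estimate on discs of radius $s_0/\Lambda$ then yields $|F'(s)|\le Cm\Lambda\cosh^2s$ for real $s$. The same bound holds for $Q$.

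Apply the three lines theorem again, to $Q/\cosh^2s$ in the wide strip of (12). It gives

$$
|Q(s)/\cosh^2s|\le C_\delta m\Lambda R^{|\operatorname{Im}s|/(\pi/2-\delta)}.
$$

For small $\delta$, this implies (11). ∎

## 3. Sufficient conditions

We now construct histories with a prescribed response. Put $w(s)=(t(s)-a)^\omega e^{-\zeta^{1/4}}$. This function is even and bounded away from zero, and all its derivatives, including $w$ itself, are bounded on $\mathbb R$.

**Lemma 3.1.** *Let $Z$ be even, entire and real on $\mathbb R$. Suppose that, for some $\delta\in(0,1)$,*

$$
|Z(s)|\le Be^{-(\operatorname{Re}s)^2/2}\qquad(|\operatorname{Im}s|\le\pi/2+\delta).
$$

*Then $wZ=\mathcal Ph$ on $(A,T]$ for some $h\in C^\infty[a,A]$. The history $h$ depends linearly on $Z$, does not depend on $\delta$, and satisfies $\|h\|\le C_\delta B$.*

*Proof.* The function $\cosh$ maps the strip $|\operatorname{Im}s|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, identifying only $s$ and $-s$. So $Z$ is an analytic function of $\cosh s=(\zeta_T/\zeta)^{1/2}$ on that domain.

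If $\pi/2\le|\operatorname{Im}s|<\pi$ and $\cosh s\neq0$, then $|\arg\cosh s|\ge|\operatorname{Im}s|$. Also $|\cosh s|\le e^{|\operatorname{Re}s|}$. Therefore

$$
Y(\zeta)=e^{-\zeta^{1/4}}Z(s)
$$

is analytic in the sector $|\arg\zeta|<\pi+2\delta$ of the Riemann surface of the logarithm. For every $j$, it is bounded there by $C_{j,\delta}B\min(|\zeta|^j,|\zeta|^{-j})$. By Cauchy's estimate, the same bounds hold for

$$
\Phi(\zeta)=\zeta^\theta\big[\omega Y(\zeta)+(1-\zeta)Y'(\zeta)\big]
$$

on $|\arg\zeta|\le\pi+\delta$.

The Mellin transform $\widetilde\Phi(p)=\int_0^\infty\Phi(\zeta)\zeta^{p-1}d\zeta$ is entire. Rotating the ray of integration gives $|\widetilde\Phi(p)|\le C_\delta Be^{-(\pi+\delta)|\operatorname{Im}p|}$ in each vertical strip. Define

$$
H(\eta)=\frac1{2\pi i}\int_{\operatorname{Re}p=\nu/2}\frac{\Gamma(\nu)\,\widetilde\Phi(p)}{\Gamma(p)\Gamma(\nu-p)}\,\eta^{\nu-1-p}\,dp .
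$$

The integrand is entire, and by Stirling's formula it decays exponentially on vertical lines. Moving the line shows that every derivative of $H$ is $O(B\min(\eta^j,\eta^{-j}))$ for every $j$. The function $H$ is real, because $\Phi$ is real on the positive axis. Hence the history associated with $H$ in (7) is smooth on $[a,A]$, and $\|h\|_{C^k}\le C_\delta B$.

The beta integral

$$
\int_0^\infty\frac{\eta^{\nu-1-p}}{(\zeta+\eta)^\nu}\,d\eta=\frac{\Gamma(p)\Gamma(\nu-p)}{\Gamma(\nu)}\,\zeta^{-p}
$$

and Mellin inversion give $\int_0^\infty(\zeta+\eta)^{-\nu}H\,d\eta=\Phi(\zeta)$. Since $d\zeta/dt=(1-\zeta)/(t-a)$, formula (7) becomes

$$
(\mathcal Ph)'=\frac d{dt}\big[(t-a)^\omega Y(\zeta)\big].
$$

Both $\mathcal Ph$ and $(t-a)^\omega Y(\zeta)=wZ$ tend to zero at $A$, so they coincide. ∎

Fix a real even Schwartz function $K$ with integral one whose Fourier transform is supported in $[-1,1]$. Put $K_\Lambda(s)=\Lambda K(\Lambda s)$. If $\varphi$ is even and bounded, then $K_\Lambda*\varphi\in\mathcal B_\Lambda$ and

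$$
(K_\Lambda*\varphi-\varphi)(s)=\frac12\int K_\Lambda(r)\big[\varphi(s+r)-2\varphi(s)+\varphi(s-r)\big]dr. \tag{13}
$$

**Theorem 3.2.** *For large $\Lambda$, there are a linear map $\mathcal H:\mathcal B_\Lambda\to C^\infty([a,A];\mathbb R^d)$ and a scalar function $\chi_\Lambda$ such that*

$$
\mathcal P\mathcal Hg=\chi_\Lambda g\ \text{ on }(A,T],\qquad\|\mathcal Hg\|\le e^{(\pi/2+o(1))\Lambda}\|g\|_\infty .
$$

*Moreover, $0\le\chi_\Lambda\le1+C\Lambda^{-3/2}$ on $\mathbb R$, and $|\chi_\Lambda-1|\le C\Lambda^{-3/2}$ for $|s|\le\Lambda^{1/3}$.*

*Proof.* Let $w_1=K_{\Lambda^{3/4}}*(1/w)$. By (13), $ww_1=1+O(\Lambda^{-3/2})$ on $\mathbb R$. With $b=\Lambda^{1/3}$, let

$$
w_2(s)=\pi^{-1/2}\int_{-2b}^{2b}e^{-(s-r)^2}dr .
$$

Then $0<w_2<1$ on $\mathbb R$, and $1-w_2\le e^{-b^2}$ on $[-b,b]$. For $|\operatorname{Im}s|\le\pi$ we have

$$
|w_2(s)|\le Cb\,e^{4b^2}e^{-(\operatorname{Re}s)^2/2}.
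$$

Hence, for every $\delta\in(0,1)$, Lemma 3.1 applies to $Z=w_1w_2g$ with $B=e^{(\pi/2+\delta)\Lambda+o(\Lambda)}\|g\|_\infty$. Take $\chi_\Lambda=ww_1w_2$. ∎

Theorems 2.3 and 3.2 give the same relation $\Lambda\sim\frac2\pi\log R$ between bandwidth and size. This is what makes the constants below sharp.

## 4. The cost of following a path

In this section $T$ is fixed and $f=f(t,x)$, so that only the history can be chosen. Let $x_h$ be the solution of (3), and define

$$
E(R)=\sup_z\ \inf_{\|h\|\le R}\ \max_{[A,T]}|x_h-z|,
$$

where $z$ ranges over the 1-Lipschitz paths on $[A,T]$ with $z(A)=x_A$.

**Theorem 4.1.** *Under (F), for every $\alpha\in(0,1)$, $M\in\mathbb R$ and $N\ne0$,*

$$
\lim_{R\to\infty}E(R)\log R=\frac{\pi^2}2\max_{A\le t\le T}\,(t-A)\sqrt{\frac{(t-a)(T-t)}{(A-a)(T-A)}} .
$$

*Proof.* Put $\rho_*=\max\rho$. By (9), the claimed limit is $\pi^2\rho_*/4$.

We start with an observation. Suppose that $z$ is an admissible path and $\|x-z\|_\infty\le C/\Lambda$. Lemma 2.2 gives

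$$
\mathcal K(x)=\mathcal K(z)+\Lambda^{-1}\varphi,\qquad \|\mathcal K(z)\|_{C^{1,\beta}(\mathbb R)}+\|\varphi\|_{C^{0,\beta}(\mathbb R)}\le C. \tag{14}
$$

So the second differences of $\mathcal K(x)$ with step $r$ are $O(|r|^{1+\beta}+\Lambda^{-1}|r|^\beta)$.

*Upper bound.* All estimates in this part are uniform in $z$. As a function of $s$, the path $z-x_A$ is $\rho_*$-Lipschitz and is $O(e^{-2|s|})$. Let $g_1\in\mathcal B_\Lambda$ be its approximation from Theorem 1.1, and put $\tilde x=x_A+\chi_\Lambda g_1$. Then

$$
|\tilde x-z|\le\chi_\Lambda|g_1-(z-x_A)|+|1-\chi_\Lambda|\,|z-x_A|\le\frac{\pi\rho_*}{2\Lambda}+O(\Lambda^{-3/2}).
$$

Let $g_2=K_\Lambda*\mathcal K(\tilde x)$. By (13) and (14), $g_2-\mathcal K(\tilde x)=O(\Lambda^{-1-\beta})$. Since $\mathcal K(\tilde x)=O(e^{-2\beta|s|})$, we also have $\chi_\Lambda g_2-\mathcal K(\tilde x)=o(1/\Lambda)$ uniformly on $\mathbb R$.

Take $h=\mathcal H(g_1-g_2)$. Equation (5) becomes

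$$
x_h-\tilde x=\big[\mathcal K(\tilde x)-\chi_\Lambda g_2\big]+\big[\mathcal K(x_h)-\mathcal K(\tilde x)\big].
$$

By (6), $x_h-\tilde x=o(1/\Lambda)$. Thus

$$
\|x_h-z\|_\infty\le\frac{\pi\rho_*/2+o(1)}{\Lambda},\qquad\log\|h\|\le\Big(\frac\pi2+o(1)\Big)\Lambda ,
$$

which proves the upper bound.

*Lower bound.* We adapt the classical alternation argument. Let $\Lambda=\frac2\pi\log R$, fix $\varepsilon>0$, and put

$$
\xi=(1+2\varepsilon)\Lambda,\qquad \sigma_j=j\pi/\xi,\qquad t_j=t(\sigma_j),\qquad l_j=t_j-t_{j+1}\quad(j\ge0).
$$

Choose a unit vector $\mathbf e$. Define $z(T)=z(A)=x_A$ and

$$
z(t_j)=x_A+\tfrac12(-1)^j\min(l_{j-1},l_j)\,\mathbf e\qquad(j\ge1),
$$

and interpolate linearly in $t$. This path is admissible.

Fix a Gaussian probability density $\psi$ and set

$$
\mathcal L\varphi=\frac\pi\xi\sum_{j\in\mathbb Z}(-1)^j\psi(\sigma_j)\varphi(\sigma_j).
$$

As $R\to\infty$,

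$$
|\mathcal L\varphi|\le(1+o(1))\|\varphi\|_\infty,\qquad \xi\,\mathcal L(z-x_A)\to\frac\pi2\,\mathbf e\int\psi\rho\,ds. \tag{15}
$$

Let $\|h\|\le R$. We may assume that $\|x_h-z\|_\infty\le\pi\rho_*/\Lambda$, since otherwise the desired lower bound already holds for this $h$.

Replacing $\psi\varphi$ by its second difference with step $\pi/\xi$ multiplies the sum defining $\mathcal L\varphi$ by $-4$. Hence (14) gives $\mathcal L\mathcal K(x_h)=O(\Lambda^{-1-\beta})$.

The function $F=\mathcal Ph=x_h-x_A-\mathcal K(x_h)$ is bounded on $\mathbb R$ independently of $R$. Integrating (11) along vertical segments gives

$$
|F(s)|\le C\Lambda\cosh^2(\operatorname{Re}s)\,e^{(1+\varepsilon)\Lambda|\operatorname{Im}s|}\qquad(|\operatorname{Im}s|\le s_0).
$$

By Poisson summation and a shift of each integral to $\operatorname{Im}s=\pm s_0$,

$$
\mathcal LF=\sum_{j\text{ odd}}\int\psi(s)F(s)e^{-ij\xi s}\,ds=O(\Lambda e^{-\varepsilon s_0\Lambda}).
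$$

It follows from (5) that $\mathcal L(x_h-x_A)=o(1/\Lambda)$, uniformly in $h$. With (15), this yields

$$
\liminf_{R\to\infty}\Lambda E(R)\ge\frac{\pi}{2(1+2\varepsilon)}\int\psi\rho\,ds .
$$

Let $\varepsilon\to0$, and let $\psi$ concentrate at a maximum point of $\rho$. ∎

## 5. The optimal value

We return to (2)–(3), under two further hypotheses.

**(L)** The function $L$ is continuous. There are locally Lipschitz functions $\bar x:[A,\infty)\to\mathbb R^d$ and $\bar u:[A,\infty)\to U$ such that, with $\ell(t)=L(t,\bar x(t),\bar u(t))$,

$$
L(t,x,u)-\ell(t)\ge c|x-\bar x(t)|^2,\qquad L(t,x,\bar u(t))-\ell(t)\le C|x-\bar x(t)|^2 .
$$

The first inequality holds for all $x$ and $u$, uniformly for bounded $t$. The second holds uniformly for bounded $(t,x)$.

**(T)** The function $\phi$ is lower semicontinuous, with values in $(-\infty,+\infty]$. The function

$$
S(T,y)=\int_A^T\ell(t)\,dt+\phi(T,y)
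$$

has a finite infimum $V_\infty$. For some $\varepsilon>0$, the set $\{S\le V_\infty+\varepsilon\}$ is a compact subset of $(A,\infty)\times\mathbb R^d$.

**Remark 1.** Hypothesis (L) holds if $U$ is convex and $L$ is $C^2$ and uniformly strongly convex in $(x,u)$. Since $\phi$ may be infinite, (T) allows a fixed terminal time, a fixed terminal state, a terminal curve, or inequality constraints. The number $V_\infty$ is the value of the problem when (3) is deleted.

Let $\mathcal S$ be the set of minimizers of $S$. Define

$$
W(t,e)=\min_{u\in U}L(t,\bar x(t)+e,u)-\ell(t),
$$

$$
\mathcal E(T,y)=\inf\Big\{\int_0^\infty W(T,G(\sigma))\,\sigma\,d\sigma:\ G\in\mathcal B_1,\ G(0)=y-\bar x(T)\Big\}. \tag{16}
$$

Put $G_0(\sigma)=2J_1(\sigma)/\sigma$, where $J_1$ is the Bessel function. The following inequality is classical.

**Lemma 5.1.** *If $G\in\mathcal B_1$, then $\int_0^\infty|G|^2\sigma\,d\sigma\ge2|G(0)|^2$. Equality holds exactly when $G=G(0)G_0$.*

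*Proof.* Assume that the integral is finite. The radial function $G(|\xi|)$ belongs to $L^2(\mathbb R^2)$. It extends to an entire function on $\mathbb C^2$ bounded by $\|G\|_\infty e^{|\operatorname{Im}\xi|}$. By the Paley–Wiener theorem, its Fourier transform is supported in the unit disc. Fourier inversion and the Cauchy–Schwarz inequality give

$$
|G(0)|^2\le\frac1{4\pi}\int_{\mathbb R^2}|G(|\xi|)|^2d\xi .
$$

Equality holds exactly when the transform is constant on the disc, that is, when $G=G(0)G_0$. ∎

By (L) and Lemma 5.1, $\mathcal E(T,y)$ is finite, and it is positive if and only if $y\ne\bar x(T)$.

**Theorem 5.2.** *Assume (F), (L) and (T), with $U$ compact and $N\ne0$. Let $V(R)$ be the infimum of (2) subject to (3), over all $T>A$, all controls, and all histories with $\|h\|\le R$. Then*

$$
\lim_{R\to\infty}\big(V(R)-V_\infty\big)\log^2R=\frac{\pi^2}2\min_{(T,y)\in\mathcal S}\kappa(T)\,\mathcal E(T,y). \tag{17}
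$$

*Moreover, consider admissible processes $(x_R,u_R,T_R)$ with cost $V(R)+o(\log^{-2}R)$, along a sequence $R\to\infty$. On a subsequence, $(T_R,x_R(T_R))$ tends to a pair $(T,y)$ attaining the minimum in (17), and*

$$
(x_R-\bar x)\big(t_R(\sigma/\Lambda)\big)\longrightarrow G(\sigma)
$$

*locally uniformly. Here $\Lambda=\frac2\pi\log R$, $t_R$ is the time change (8) for $T_R$, and $G$ is a minimizer in (16).*

*Proof.* For every admissible process, with $e=x-\bar x$,

$$
J-V_\infty=\big[S(T,x(T))-V_\infty\big]+\int_A^T(L-\ell)\,dt,\qquad L-\ell\ge W(t,e)\ge c|e|^2. \tag{18}
$$

Below, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the measure $dt$ on $[A,T]$.

*Step 1: construction of a competitor.* Fix $(T,y)\in\mathcal S$ and a profile $G$ that is admissible in (16) and has finite integral. Then $G\in L^2(\sigma\,d\sigma)$. Let $\Lambda$ be a large parameter, and put

$$
q=\bar x-x_A-\mathcal K(\bar x,\bar u).
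$$

By Lemma 2.2, $dq/ds\in L^2(\mathbb R)\cap L^\infty(\mathbb R)$. Hence $K_\Lambda*q-q=O(1/\Lambda)$ uniformly. This difference is also $o(1/\Lambda)$ in $L^2(\mathbb R)$. That follows from Plancherel's theorem and dominated convergence, because $(1-\widehat K(\xi))/\xi$ is bounded and tends to zero as $\xi\to0$.

For $v\in\mathbb R^d$ with $|v|\le1$, set

$$
G_v=G+vG_0,\qquad h=\mathcal H\big(K_\Lambda*q+G_v(\Lambda\,\cdot)\big).
$$

The set $s>\Lambda^{1/3}$ has $t$-length $O(e^{-2\Lambda^{1/3}})$. Theorem 3.2 therefore gives

$$
\mathcal Ph=q+G_v(\Lambda s)+r,
$$

where, uniformly in $v$,

$$
\|r\|_\infty\le C,\qquad\|r\|_2=o(1/\Lambda),\qquad r=O(1/\Lambda)\ \text{ for }|s|\le1 .
$$

Fix $X>0$ and call $\{0\le s\le X/\Lambda\}$ the *layer*. Its $t$-length is $O(\Lambda^{-2})$. In the layer, choose $u$ measurably so that it minimizes $L(T,\bar x(T)+G(\Lambda s),\cdot)$. Elsewhere take $u=\bar u$. By (5),

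$$
e=G_v(\Lambda s)+r+D,\qquad D=\mathcal K(x,u)-\mathcal K(\bar x,\bar u).
$$

Put $p=|G_v(\Lambda s)|+|r|+\mathbf 1_{\rm layer}$. Hypothesis (F) gives $|D|\le CI^\beta(p+|D|)$, and so $|D|\le CI^\beta p$ by (6).

Since $\rho(s)\le Cse^{-s}$ for $s\ge0$, we have

$$
\|p\|_\infty\le C,\qquad\|p\|_2=O(1/\Lambda),\qquad\|p\|_1=o(1/\Lambda).
$$

For the last bound, apply the Cauchy–Schwarz inequality separately on $\Lambda s\le X'$ and $\Lambda s>X'$, and then let $X'\to\infty$.

Splitting the kernel of $I^\beta$ at distance $\delta$ gives

$$
\|I^\beta p\|_j\le C\delta^\beta\|p\|_j+C_\delta\|p\|_1\qquad(j=2,\infty).
$$

Consequently $\|D\|_\infty=o(1)$ and $\|D\|_2=o(1/\Lambda)$, uniformly in $v$.

Now $x(T)=y+v+r(T)+D(T)$. The map $v\mapsto-r(T)-D(T)$ is continuous and uniformly $o(1)$. Brouwer's theorem gives $v=v_\Lambda\to0$ for which $x(T)=y$ exactly.

*Step 2: the upper bound.* In the layer, $e-G(\Lambda s)\to0$ uniformly. By (10),

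$$
\Lambda^2\int_{\rm layer}(L-\ell)\,dt\to2\kappa(T)\int_0^XW(T,G)\,\sigma\,d\sigma .
$$

Outside the layer, $u=\bar u$ and $e$ is bounded. So (L) gives

$$
\Lambda^2\int_{\rm outside}(L-\ell)\,dt\le C\int_X^\infty|G|^2\sigma\,d\sigma+o(1),
$$

where $C$ does not depend on $X$. Also $\log\|h\|\le(\pi/2+o(1))\Lambda$. Let $\Lambda\to\infty$ and then $X\to\infty$, and take the infimum over $G$ and $(T,y)$. We obtain

$$
\limsup_{R\to\infty}(V(R)-V_\infty)\log^2R\le\frac{\pi^2}2\inf_{\mathcal S}\kappa\,\mathcal E. \tag{19}
$$

*Step 3: a uniform bound for nearly optimal states.* Take processes as in the statement, drop the subscript $R$, and let $\Lambda=\frac2\pi\log R$. By (18), (19) and (T), a subsequence of the endpoints converges to some $(T_\infty,y)\in\mathcal S$, and

$$
\|e\|_2\le C/\Lambda. \tag{20}
$$

We claim that $m=1+\max_{[A,T]}(t-A)|e(t)|$ stays bounded. Write

$$
e=F+\tilde q,\qquad F=\mathcal Ph,\qquad\tilde q=x_A-\bar x+\mathcal K(x,u).
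$$

Each integrand $\varphi$ in $\mathcal K(x,u)$ satisfies $|\varphi|\le C(1+|e|)$. Hence $\|\varphi\|_1\le C$ and $|\varphi(t)|\le Cm/(t-A)$.

Split the integrals at $(A+t)/2$. Use the first bound on the earlier part and the second on the later part. For $|t'-t|\le(t-A)/4$, this gives

$$
|\tilde q(t)|\le\frac{Cm}{t-A},\qquad|\tilde q(t')-\tilde q(t)|\le\frac{Cm\,|t'-t|^\beta}{t-A}. \tag{21}
$$

Thus $|F(s)|\le Cm\cosh^2s$, and Theorem 2.3 applies.

Suppose that $m\ge2$ and that the maximum defining $m$ is attained at $t_*=t(s_*)$, with $s_*\ge0$. For $s_*\le s\le s_*+\delta/\Lambda$, with $\delta\le1$, estimates (9), (11) and (21) give

$$
|e(t(s))-e(t_*)|\le\frac{Cm(\delta+\Lambda^{-\beta})}{t_*-A}.
$$

For a small fixed $\delta$ and large $\Lambda$, it follows that $|e|\ge m/(4(t_*-A))$ on this interval. By (9), the interval has $t$-length at least $c(t_*-A)\Lambda^{-2}$. Comparison with (20) yields $m^2\le C(t_*-A)$, which proves the claim.

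*Step 4: the lower bound.* The functions

$$
G_R(\sigma)=e(T)+F(\sigma/\Lambda)-F(0)
$$

are even and analytic for $|\operatorname{Im}\sigma|\le s_0\Lambda$. By (11) and Step 3,

$$
|G_R'(\sigma)|\le C_\varepsilon\cosh^2(\operatorname{Re}\sigma/\Lambda)\,e^{(1+\varepsilon)|\operatorname{Im}\sigma|}.
$$

By Montel's theorem, a subsequence converges locally uniformly to an even entire function $G$. It has exponential type at most one, and $G(0)=y-\bar x(T_\infty)$.

By (21), $e(t(\sigma/\Lambda))\to G(\sigma)$ locally uniformly for real $\sigma$. The function $W$ is continuous, so (10), (18) and Fatou's lemma give

$$
\liminf\Lambda^2(J-V_\infty)\ge2\kappa(T_\infty)\int_0^\infty W(T_\infty,G)\,\sigma\,d\sigma. \tag{22}
$$

The left side is finite. Hence $G\in L^2(\mathbb R)$, so $G$ is bounded by the Paley–Wiener theorem and is admissible in (16).

This argument applies to every sequence $R\to\infty$. Since $\log^2R=\pi^2\Lambda^2/4$, inequalities (19) and (22) prove (17). They also show that $(T_\infty,y)$ and $G$ attain the respective minima. ∎

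**Corollary 1.** *In Theorem 5.2, suppose that $\mathcal S=\{(T,y)\}$ and that $W(T,e)=\langle Be,e\rangle$ for a symmetric positive definite matrix $B$. Put $\Delta=y-\bar x(T)$. Then*

$$
V(R)=V_\infty+\frac{\pi^2\kappa(T)\langle B\Delta,\Delta\rangle+o(1)}{\log^2R},
$$

*and the rescaled errors of nearly optimal trajectories converge to $\Delta\cdot2J_1(\sigma)/\sigma$.*

*Proof.* Apply Lemma 5.1 to $B^{1/2}G$. ∎

**Remark 2.** With no bound on the history, as in [13], the value is exactly $V_\infty$. By (18), a minimizer would have $x=\bar x$ on $[A,T]$ and $(T,\bar x(T))\in\mathcal S$. So no minimizer exists if $x_A\ne\bar x(A)$, or if the limit in (17) is positive.

**Remark 3.** A mismatch $x_A\ne\bar x(A)$ does not contribute to (17). By (9), a bandwidth $\Lambda$ in $s$ resolves time intervals of length about $(t-A)/\Lambda$ near $A$, but only of length about $\Lambda^{-2}$ at $T$. The whole leading-order loss occurs at the terminal time.

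## 6. Examples

In both examples $d=1$, $a=-1$, $A=0$ and $x_A=0$, and $\alpha\in(0,1)$ is arbitrary.

### 6.1. Fixed final time

**Example 1.** Consider Caputo-stationary functions on $(0,1]$, that is, solutions of ${}^C_{-1}D_t^\alpha x=0$ there. This is the equation of [3]. Since $\max_{[0,1]}t\sqrt{1-t^2}=1/2$, Theorem 4.1 gives

$$
E(R)\sim\frac{\pi^2}{4\log R}.
$$

The least size of the past that guarantees uniform accuracy $\varepsilon$ for all 1-Lipschitz paths starting at zero is therefore $\exp((\pi^2/4+o(1))/\varepsilon)$. The answer is the same for the nonlinear equation $\dot x+{}^C_{-1}D_t^\alpha x=\sin x$.

### 6.2. Free final time

**Example 2.** Take the control system used in the examples of [13], with its memory started at $-1$. Minimize

$$
\int_0^T\big(x^2+u^2+t-1\big)\,dt
$$

subject to

$$
\dot x+{}^C_{-1}D_t^\alpha x=u+t^2,\qquad|u|\le1,\qquad x(0)=0,\qquad x(T)=1,
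$$

with $T$ free and $|x|\le R$ on $[-1,0]$.

Here $\bar x=\bar u=0$ and $S(T,1)=T^2/2-T$. So $\mathcal S=\{(1,1)\}$, $V_\infty=-1/2$ and $\kappa(1)=2$. Corollary 1 gives

$$
V(R)=-\frac12+\frac{2\pi^2+o(1)}{\log^2R}.
$$

Nearly optimal terminal times tend to $1$. Nearly optimal states satisfy

$$
x_R\Big(T_R-\frac{\pi^2\sigma^2}{2\log^2R}\Big)\longrightarrow\frac{2J_1(\sigma)}{\sigma},
$$

locally uniformly in $\sigma$. If the bound on the past is removed, the infimum is $-1/2$ and is not attained.
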